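# W-methods of arbitrary order in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We give necessary and sufficient conditions for a W-method to have any prescribed order on smooth unconstrained optimal control problems satisfying the strengthened Legendre condition. The matrices replacing the Jacobian are arbitrary fixed data. Stages may share their controls in any pattern with nonzero summed weights. For linearly implicit methods with positive weights and separate stage controls, the maximal order is two. L-stable methods of every order exist if negative weights are admitted, and also with positive summed weights if each control is shared by just two stages. Rational L-stable methods of orders three and four are given. For positive summed weights, bounded Jacobian substitutes and extremals without conjugate points, discrete local minimizers converge with the full order.

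**Mathematics Subject Classification** 49M25 · 65L05 · 65L06 · 65L20

## 1 Introduction

Consider the optimal control problem

$$\text{minimize } C(x(1))\quad\text{subject to}\quad x'=f(x,u),\quad t\in(0,1],\quad x(0)=x_0, \tag{1.1}$$

with smooth $f$ and $C$, finite-dimensional state $x$, and finite-dimensional unconstrained control $u$. For a row vector $\psi$, let $H(x,\psi,u)=\psi f(x,u)$. We call $(x,\psi,u)$ *regular* if $H_u=0$ and $H_{uu}$ is positive definite there. Near such a point, $H$ has a smooth, locally unique minimizer $u(x,\psi)$. With $\mathcal H(x,\psi)=H(x,\psi,u(x,\psi))$, the first-order optimality conditions become

$$x'=\nabla_\psi\mathcal H,\qquad \psi'=-\nabla_x\mathcal H, \tag{1.2}$$

with boundary values $x(0)=x_0$ and $\psi(1)=\nabla C(x(1))$. We ask how accurately (1.2) is reproduced when (1.1) is first discretized by a W-method [16] and then optimized.

For Runge–Kutta methods, Hager [5] found the order conditions up to order four and proved convergence for positive weights. Bonnans and Laurent-Varin [2] treated all orders by means of oriented free trees; see also Murua [13]. Flaig [4] gave sufficient simplifying assumptions up to order six. Herty, Pareschi and Steffensen [8] derived conditions up to order three for IMEX methods. More recent work concerns stabilized explicit methods [1] and Peer methods [11]. Runge–Kutta schemes in which several stages use one control were studied by Schwartz and Polak [15] and, at second order, by Dontchev, Hager and Veliov [3].

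The closest work is that of Lang and Verwer [12]. Their Theorem 3.1 gives sufficient conditions up to order three for W-methods with positive weights and separate stage controls. Their method ROS3WO has a negative weight, which they compensate by identifying two stage controls.

Our Theorem 3.1 gives necessary and sufficient conditions for every order and every pattern of identified controls with nonzero summed weights. It contains the theorem of [12] (Remarks 3.1 and 3.2). It also shows that, with positive weights, the third-order conditions of [12] are satisfied by no linearly implicit method, and that ROS3WO with identified controls has order two only. Theorem 5.1 then determines the highest order attainable under three sign requirements on the weights. In particular, sharing controls in pairs is enough to reach every order.

## 2 Discrete optimal control problem

Partition the stage indices $1,\dots,s$ into *groups* $I_1,\dots,I_r$, and let $\pi(i)$ be the number of the group containing $i$. For controls $v=(v_1,\dots,v_r)$ and a matrix $T$, one step is

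$$\Phi_h(x,v)=x+\sum_i b_iy_i,\qquad y_i=hf\Big(x+\sum_j\alpha_{ij}y_j,\;v_{\pi(i)}\Big)+hT\sum_j\gamma_{ij}y_j. \tag{2.1}$$

The discrete problem is to minimize $C(x_N)$ over the controls of $N$ such steps of size $h=1/N$. Step $n$ uses a matrix $T=T_n$. As in [12], these matrices are fixed data and are not differentiated.

The scheme is a *W-method* if $A=(\alpha_{ij})$ is strictly lower triangular and $\Gamma=(\gamma_{ij})$ is lower triangular with constant diagonal $\gamma$. It is *linearly implicit* if $\gamma\ne0$. Sections 2 and 3 apply to arbitrary $A$ and $\Gamma$. The controls are *separate* if every group has one element. Throughout, we assume that the *summed weights* satisfy

$$w_\nu=\sum_{i\in I_\nu}b_i\neq0,\qquad \nu=1,\dots,r.$$

The optimality conditions for one step are

$$x_{n+1}=\Phi_h(x_n,v),\qquad \psi_n=\psi_{n+1}\partial_x\Phi_h(x_n,v),\qquad \psi_{n+1}\partial_v\Phi_h(x_n,v)=0. \tag{2.2}$$

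The smooth function $h^{-1}\psi(\Phi_h-x)$ equals $\sum_\nu w_\nu H(x,\psi,v_\nu)$ at $h=0$. Near a regular point, the implicit function theorem therefore gives a unique smooth stationary point $v_h(x,\psi)$ whose components tend to $u(x,\psi)$ as $h\to0$. Set

$$S_h(x,\psi)=\psi\,\Phi_h(x,v_h(x,\psi)).$$

Then (2.2) reads

$$x_{n+1}=\nabla_\psi S_h(x_n,\psi_{n+1}),\qquad \psi_n=\nabla_xS_h(x_n,\psi_{n+1}). \tag{2.3}$$

Since $S_h=\psi x+O(h)$, this defines a step map $(x_n,\psi_n)\mapsto(x_{n+1},\psi_{n+1})$. For separate controls it is the scheme (2.23)–(2.28) of [12]. The scheme has *order $p$* if this map differs from the time-$h$ flow of (1.2) by $O(h^{p+1})$, in every dimension, for every $f$ and $T$, and at every regular point.

**Lemma 2.1** *The step maps of two schemes differ by $O(h^{p+1})$ near a regular point if and only if their functions $S_h$ do. This holds in particular if their maps $\Phi_h$ differ by $O(h^{p+1})$.*

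*Proof* All functions are jointly smooth in $h$ and their arguments, so the estimates may be differentiated with respect to the arguments. By (2.3), the step map and $\nabla S_h$ are obtained from one another by inverting a map of the form identity plus $O(h)$. Hence the step maps agree to order $p$ exactly when the gradients do. The gradient determines $S_h$, because $S_h=\psi\nabla_\psi S_h$. Finally, if the maps $\Phi_h$ differ by $O(h^{p+1})$, then the functions $h^{-1}\psi(\Phi_h-x)$, their stationary points and their stationary values differ by $O(h^p)$. □

## 3 Order conditions

We expand $S_h$ over a class of trees, show that the relevant terms are independent, and compare with the Gauss method. Products of vectors are componentwise, $\mathbf 1=(1,\dots,1)^T$, and

$$c=A\mathbf 1,\qquad d=A^Tb,\qquad g=\Gamma^Tb,\qquad P_{ij}=\begin{cases}1/w_\nu,& i,j\in I_\nu,\\ 0,&\pi(i)\ne\pi(j).\end{cases}$$

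### 3.1 Control trees

A *control tree* $\tau$ is a finite tree with two kinds of edges: *arcs* $a\to a'$, directed from a parent to a child, and undirected *links* $a\sim a'$. Every vertex has at most one parent, and vertices without a parent are *roots*. Every vertex $a$ carries an integer *label* $k_a\ge0$. We write $\sigma(\tau)$ for the number of automorphisms and define the order by

$$|\tau|=1+\#\text{arcs}+\sum_ak_a.$$

Deleting the links leaves rooted trees, the *components*. Thus there is one more root than there are links. Contracting the links leaves an oriented tree, whose vertices we call *clusters*.

The weight of $\tau$ is the following sum, with one stage index $i_a$ for each vertex:

$$\varphi(\tau)=\sum\ \prod_{a\text{ root}}(b^T\Gamma^{k_a})_{i_a}\prod_{a\to a'}(A\Gamma^{k_{a'}})_{i_ai_{a'}}\prod_{a\sim a'}P_{i_ai_{a'}}. \tag{3.1}$$

Put $e(\tau)=0$ if some label is positive. Otherwise assign a time in $[0,1]$ to each cluster, and let $e(\tau)$ be the volume of the set of assignments in which every child is earlier than its parent. For trees without links, the equations $\varphi(\tau)=e(\tau)$ are the *classical* order conditions of W-methods [7, Sect. IV.7]. A label $k$ stands for $k$ consecutive factors $T$.

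To define the scalar elementary differential $F(\tau)$ at a regular point, place the tensor $T^{k_a}\partial_x^j\partial_u^lf$ at each vertex $a$ with $j$ children and $l$ links. Insert the outputs of its children into its $x$-arguments. Apply $\psi$ to the output of every root, and contract the $u$-arguments along each link with $-H_{uu}^{-1}$.

A root with label zero and no children is *bare*. A tree is *admissible* if no bare vertex has exactly one or two links. It is *reduced* if no bare vertex has a link. There are finitely many admissible trees of each order. Indeed, at most $2(|\tau|-1)$ vertices are not bare. In an admissible tree with more than one vertex, the bare vertices have degree at least three, so they are fewer than the leaves, which are not bare.

Suppose a bare vertex has $m\ge1$ links. Summing over its index gives $w_\nu^{1-m}$ if the indices of all its neighbours lie in one group $I_\nu$, and zero otherwise. The same factor results if we delete the vertex and join its neighbours by a path of $m-1$ links. Consequently,

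$$\text{every control tree has the same order, }\varphi\text{ and }e\text{ as some reduced tree.} \tag{3.2}$$

For separate controls, all indices in a cluster coincide. With one index per cluster, (3.1) becomes

$$\varphi(\tau)=\sum\ \prod_{\text{clusters}}b_i\prod_{a\text{ root}}\frac{(b^T\Gamma^{k_a})_{i_a}}{b_{i_a}}\prod_{a\to a'}\frac{(A\Gamma^{k_{a'}})_{i_ai_{a'}}}{b_{i_{a'}}}. \tag{3.3}$$

If also $\Gamma=0$, only oriented free trees remain, as in [2].

### 3.2 Conditions of arbitrary order

The first lemma adapts the classical tree expansion of a Legendre transform; see, for example, [10].

**Lemma 3.1** *At every regular point,*

$$S_h=\psi x+\sum_{\tau\text{ admissible},\ |\tau|\le p}\frac{h^{|\tau|}}{\sigma(\tau)}\varphi(\tau)F(\tau)+O(h^{p+1}). \tag{3.4}$$

*Proof* Fix the regular point $(x,\psi,u)$. Put $\eta_i=\sum_j\alpha_{ij}y_j$, $\omega_\nu=v_\nu-u$, $f_i=f(x+\eta_i,u+\omega_{\pi(i)})$, and

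$$M_{ij}=\sum_{k\ge0}h^{k+1}(A\Gamma^k)_{ij}T^k,\qquad \ell_i=\sum_{k\ge0}h^k(b^T\Gamma^k)_i\,\psi T^k.$$

Solving the linear part of (2.1) gives $\eta_i=\sum_jM_{ij}f_j$ and $\psi\Phi_h=\psi x+h\sum_i\ell_if_i$. By the multiplier rule, $v$ is stationary exactly when there are row vectors $\mu_j$ such that

$$\mu_j=\sum_i(\ell_i+\mu_i)(\partial_xf)_iM_{ij},\qquad \sum_{i\in I_\nu}(\ell_i+\mu_i)(\partial_uf)_i=0.$$

Regard $\mathbf z=(\eta,\mu,\omega)$ as independent variables and define

$$V(\mathbf z)=\sum_i(\ell_i+\mu_i)f_i-\frac12\sum_\nu w_\nu\,\omega_\nu^TH_{uu}\omega_\nu,$$

with $H_{uu}$ evaluated at the fixed point. The stage and stationarity equations are

$$\eta_i=\sum_jM_{ij}V_{\mu_j},\qquad \mu_j=\sum_iV_{\eta_i}M_{ij},\qquad \omega_\nu=-(w_\nu H_{uu})^{-1}V_{\omega_\nu}.$$

They have the form $\mathbf z=Q\nabla V(\mathbf z)$ with a symmetric matrix $Q$. At $h=0$, the vector $\mathbf z=0$ is a solution and $(Q\nabla^2V(0))^2=0$. The solution vanishing at $h=0$ is therefore unique, also as a formal power series. At this solution,

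$$\tfrac12\mathbf z^T\nabla V=\sum_i\mu_if_i-\tfrac12\sum_\nu w_\nu\omega_\nu^TH_{uu}\omega_\nu,$$

and hence

$$h^{-1}(S_h-\psi x)=V(\mathbf z)-\tfrac12\nabla V(\mathbf z)^TQ\nabla V(\mathbf z). \tag{3.5}$$

For an ordinary finite tree $t$ with $n_t$ vertices, let $V_t$ be the contraction with $Q$ on every edge and $\nabla^jV(0)$ at every vertex of degree $j$. As for a B-series, repeated substitution of Taylor's formula into $\mathbf z=Q\nabla V(\mathbf z)$ expresses $\mathbf z$ as a sum over rooted trees, each divided by its number of automorphisms. Inserting this sum into the first term of (3.5) produces trees with a distinguished vertex. The second term produces trees with a distinguished edge. Thus (3.5) equals

$$\sum_t\frac{n_tV_t}{|\operatorname{Aut}t|}-\sum_t\frac{(n_t-1)V_t}{|\operatorname{Aut}t|}=\sum_t\frac{V_t}{|\operatorname{Aut}t|}.$$

Now expand each $V_t$. Every edge selects a block of $Q$, which makes it an arc in one of the two directions or a link. Since $V$ is affine in $\mu$, a vertex has at most one parent, and a vertex without a parent carries a factor $\ell_i$. Expanding $M_{ij}$ and $\ell_i$ supplies the labels. Each control tree $\tau$ with underlying tree $t$ arises in $|\operatorname{Aut}t|/\sigma(\tau)$ ways.

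A bare vertex with one link contributes $H_u=0$. A bare vertex with two links contributes $w_\nu H_{uu}$, which is cancelled by the quadratic term subtracted in $V$. That term contributes nowhere else. Every remaining tree is admissible and contributes $h^{|\tau|-1}\varphi(\tau)F(\tau)$.

The same cancellations occur in the rooted sum for $\mathbf z$. By the count in Sect. 3.1, each power of $h$ receives finitely many contributions, so all operations are valid for formal power series. The sum for $\mathbf z$ has no constant term, since a tree with no arcs and no positive labels ends in a bare vertex with one link. By uniqueness it is the Taylor series of the smooth solution. □

Next we adapt the usual test problem for the independence of elementary differentials [6, Chap. III].

**Lemma 3.2** *If a finite linear combination of the $F(\tau')$ over admissible trees vanishes for all $f$, $T$ and regular points, then the coefficient of every reduced tree is zero.*

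*Proof* Fix a reduced tree $\tau$. Introduce state components $x_{a,0},\dots,x_{a,k_a}$ for every vertex $a$, and one more component $x_*$. Introduce a control $u_l$ for every link $l$, and one more control $u_*$. With parameters $\vartheta_a$, set

$$f_{a,0}=\vartheta_a\prod_{a\to a'}x_{a',k_{a'}}\prod_{l\ni a}u_l,\qquad f_{a,j}=0\quad(j\ge1),\qquad f_*=\tfrac12|u|^2.$$

Let $T$ map the unit vector with index $(a,j)$ to that with index $(a,j+1)$ for $j<k_a$, and annihilate all other unit vectors. Let $\psi$ have entry one at $*$ and at $(a,k_a)$ for every root $a$, and zero elsewhere. Because $\tau$ is reduced, $\psi f(0,u)=\frac12|u|^2+\text{const}$. Thus $(0,\psi,0)$ is regular, with $H_{uu}=I$.

Consider the coefficient of $\prod_a\vartheta_a$ in $F(\tau')$. A term of the contraction assigns a component of $f$ to every vertex of $\tau'$. The component $f_*$ could contribute only at a bare vertex with two links, which is excluded. A contributing term therefore matches the vertices of $\tau'$ bijectively with the components $f_{a,0}$.

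Among the $x_{a,j}$, only $x_{a,k_a}$ occurs in $f$ or in $\psi x$, so the labels must agree. Each monomial $f_{a,0}$ must be differentiated exactly once with respect to each of its variables, so the arcs and links must agree. The bijection is thus an isomorphism. Conversely, every isomorphism contributes $(-1)^{\#\text{links}}$. The coefficient is therefore nonzero precisely for $\tau'=\tau$. □

**Lemma 3.3** *Let $\Gamma=0$ and let the controls be separate. Suppose that $\sum_ib_i\rho(c_i)=\int_0^1\rho$ for polynomials $\rho$ of degree at most $p-1$, and that*

$$\sum_j\alpha_{ij}\rho(c_j)=\int_0^{c_i}\rho,\qquad \sum_ib_i\rho(c_i)\alpha_{ij}=b_j\int_{c_j}^1\rho \tag{3.6}$$

*for degree at most $p-2$. Then $\varphi(\tau)=e(\tau)$ for $|\tau|\le p$.*

*Proof* Both sides vanish if a label is positive. Otherwise, sum in (3.3) over one leaf of the cluster tree at a time. By (3.6), each summation performs the corresponding integration in $e(\tau)$ and leaves a polynomial in the node of the neighbouring cluster. Its degree is at most the number of clusters already removed. The last sum is an exact quadrature. □

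These hypotheses are Butcher's assumptions B$(p)$, C$(p-1)$ and D$(p-1)$. They hold for collocation at the $p$ Gauss points and at the $p$ Radau points that include $0$. Both methods have positive weights [7, Sect. IV.5].

**Theorem 3.1** *Let $p\ge1$ and let all summed weights be nonzero. The scheme (2.1) has order $p$ if and only if*

$$\varphi(\tau)=e(\tau)\qquad\text{for all control trees with }|\tau|\le p. \tag{3.7}$$

*It suffices to impose (3.7) for the finitely many reduced trees.*

*Proof* Take the $p$-stage Gauss method with $\Gamma=0$ and separate controls. Its step map is the partitioned Runge–Kutta method for (1.2) with costate coefficients $b_j-b_j\alpha_{ji}/b_i$ [5]. These equal $\alpha_{ij}$, since the Gauss method satisfies $b_i\alpha_{ij}+b_j\alpha_{ji}=b_ib_j$ [6, Chaps. IV, VI]. The step map is therefore the Gauss method applied to (1.2), and has order $2p$.

By Lemmas 2.1, 3.1 and 3.3, a given scheme has order $p$ exactly when

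$$\sum_{\tau\text{ admissible},\ |\tau|=j}\frac{\varphi(\tau)-e(\tau)}{\sigma(\tau)}F(\tau)=0,\qquad j=1,\dots,p,$$

for all data. This follows from (3.7). Conversely, it implies (3.7) for reduced trees by Lemma 3.2, and then for all trees by (3.2). □

Table 1 lists the conditions up to order three. Its last six entries come from linking two components of order two.

**Table 1** Necessary and sufficient conditions up to order three

| Order | Without links | With one link |
|---|---|---|
| 1 | $b^T\mathbf 1=1$ | |
| 2 | $b^Tc=\frac12,\quad g^T\mathbf 1=0$ | |
| 3 | $b^Tc^2=\frac13,\quad d^Tc=\frac16$ | $(bc)^TP(bc)=d^TPd=\frac13,\quad (bc)^TPd=\frac16$ |
| 3 | $g^Tc=g^T\Gamma\mathbf 1=d^T\Gamma\mathbf 1=0$ | $(bc)^TPg=d^TPg=g^TPg=0$ |

*Remark 3.1* For separate controls, the three link conditions containing $bc$ repeat classical ones. Conditions A1–A8 of [12] are the classical conditions together with $b_i>0$. Given these, A9 and A11 say that $d^TPd=(d+g)^TP(d+g)=\frac13$. The first equation yields $\sum_i(d_i-b_i(1-c_i))^2/b_i=0$. Hence $d^TPg=g^T(\mathbf 1-c)=0$, and the second equation gives $g^TPg=0$. Thus the hypotheses of [12, Theorem 3.1] imply Table 1, without use of A10.

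*Remark 3.2* For separate controls, [12] admits a convex control constraint, provided that the minimizer $u(x,\psi)$ is smooth. Conditions (3.7) remain sufficient in that setting. By the envelope identity, the scheme of [12] involves the problem only through $\nabla\mathcal H$. For any smooth function $\mathcal H$, the Taylor coefficients of its local error are polynomials in $\psi$, $T$ and the derivatives of $\mathcal H$. If $\mathcal H_{\psi\psi}$ is negative definite, a local Legendre transform gives $\mathcal H=\min_u(\psi u+L(x,u))$. This is the regular unconstrained problem $x'=u$, $x_*'=L$, with $\psi_*=1$ and $T$ bordered by zeros. By Theorem 3.1, the coefficients through $h^p$ vanish on an open set of their arguments, and so they vanish identically.

### 3.3 Groups with a common node

For the constructions we need a shorter list of conditions. Let $\theta$ be a tree without links and $a$ one of its vertices. Write $\varphi_\nu(\theta,a)$ for the sum (3.1) restricted to $i_a\in I_\nu$. Let $e_{\theta,a}(t)$ be the volume defining $e(\theta)$ with the time of $a$ fixed at $t$, or zero if a label is positive. It is a polynomial of degree less than $|\theta|$.

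**Proposition 3.1** *Suppose that $w_\nu>0$ and $c_i=\hat c_\nu$ for all $\nu$ and all $i\in I_\nu$. Then the scheme has order $p$ if and only if it satisfies the classical conditions up to order $p$ and*

$$\varphi_\nu(\theta,a)=w_\nu\,e_{\theta,a}(\hat c_\nu) \tag{3.8}$$

*for all $\nu$, all $\theta$ without links with $|\theta|\le\lceil p/2\rceil$, and all vertices $a$.*

*Proof* Assume order $p$, and abbreviate $\varphi_\nu=\varphi_\nu(\theta,a)$ and $\rho=e_{\theta,a}$. Note that $2|\theta|-1\le p$. Each of the sums

$$\sum_\nu\varphi_\nu^2/w_\nu,\qquad \sum_\nu\varphi_\nu\rho(\hat c_\nu),\qquad \sum_\nu w_\nu\rho(\hat c_\nu)^2$$

equals $\int_0^1\rho^2$. For the first, apply (3.7) to two copies of $\theta$ linked at $a$. For the second, attach $j<|\theta|$ children with label zero to $a$, which multiplies the summand by $\hat c_\nu^{\,j}$. The third is a quadrature of degree at most $p-1$. Hence $\sum_\nu(\varphi_\nu-w_\nu\rho(\hat c_\nu))^2/w_\nu=0$, which proves (3.8).

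For the converse we prove (3.7) by induction on the number of links. If $\tau$ has a link, at least two of its components meet exactly one link. Since $\sum_\theta(|\theta|-1)=|\tau|-1\le p-1$, with the sum over all components, one of these two satisfies $|\theta|\le\lceil p/2\rceil$. Let its link be $a\sim a'$, with $a\in\theta$.

By (3.8), summing over the indices of $\theta$ leaves the factor $e_{\theta,a}(c_{i_{a'}})$. Write $e_{\theta,a}(t)=\sum_{j<|\theta|}\rho_jt^j$. Let $\tau_j$ arise from $\tau$ by deleting $\theta$ and giving $a'$ an additional $j$ children with label zero. Then $\varphi(\tau)=\sum_j\rho_j\varphi(\tau_j)$, and Fubini's theorem gives $e(\tau)=\sum_j\rho_je(\tau_j)$. Each $\tau_j$ has fewer links and order at most $|\tau|$, so the induction hypothesis applies. □

For $p=3$ and $p=4$, conditions (3.8) reduce to

$$\sum_{i\in I_\nu}d_i=w_\nu(1-\hat c_\nu),\qquad \sum_{i\in I_\nu}g_i=0,\qquad \nu=1,\dots,r. \tag{3.9}$$

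## 4 Stability

Apply a linearly implicit W-method to $x'=\lambda x$ with $T=\lambda$, and put $z=h\lambda$. The state step and the backward costate step both multiply by

$$R=1+zb^T(I-z(A+\Gamma))^{-1}\mathbf 1=1+\frac1\gamma\sum_{j=1}^s\zeta^j\,b^TB^{j-1}\mathbf 1, \tag{4.1}$$

where $\zeta=\gamma z/(1-\gamma z)$ and $B=\gamma^{-1}(A+\Gamma)-I$. We call $R$, and the method, *L-stable* if $|R|\le1$ for $\operatorname{Re}z\le0$ and $R$ vanishes at $z=\infty$, that is, at $\zeta=-1$. For $\gamma>0$, the maximum principle reduces the inequality to imaginary $z$. There we have

$$t:=|\zeta|^2\in[0,1),\qquad \zeta+\bar\zeta=-2t,\qquad |1+\zeta|^2=1-t. \tag{4.2}$$

We shall need stability functions of high order with a single real pole, and include a proof that they exist.

**Lemma 4.1** *For every $p$ there are $\gamma>0$ and an L-stable real polynomial $R$ in $\zeta$ with $R=e^z+O(z^{p+1})$.*

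*Proof* Choose $m$ with $2m+1\ge p$, and let $\gamma=1/n$ for a positive integer $n$. Then

$$e^z=(1+\zeta)^ne^{n\chi(\zeta)},\qquad \chi(\zeta)=\frac{\zeta}{1+\zeta}-\log(1+\zeta)=-\frac{\zeta^2}2+O(\zeta^3).$$

Let $Q_n$ be the Taylor polynomial of degree $2m+1$ of $e^{n\chi}$, and set $R=(1+\zeta)^nQ_n(\zeta)$. This function has order $2m+1$ and vanishes at $\zeta=-1$.

By (4.2), on the imaginary axis $|Q_n(\zeta)|^2$ is a polynomial $q_n(t)$ of degree at most $2m+1$. Since $|R|^2=1+O(t^{m+1})$ there, $q_n(t)$ and $(1-t)^{-n}$ have the same coefficients through degree $m$.

Let $E_m(y)=\sum_{j\le m}y^j/j!$. As $n\to\infty$, we have $Q_n(y/\sqrt n)\to E_m(-y^2/2)$ coefficientwise. For $t=\rho/n$ with fixed $\rho>0$, (4.2) gives $\sqrt n\,\zeta\to\pm i\sqrt\rho$. Therefore $q_n(\rho/n)\to E_m(\rho/2)^2$ pointwise, and also coefficientwise because the degrees are bounded.

For $m<j\le2m+1$, the coefficient of $\rho^j$ in $E_m(\rho/2)^2$ is strictly less than $1/j!$. Its coefficient in $(1-\rho/n)^{-n}$ is at least $1/j!$. Hence, for large $n$, no coefficient of $q_n(t)$ exceeds that of $(1-t)^{-n}$. It follows that $|R|^2=(1-t)^nq_n(t)\le1$. □

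## 5 Construction of W-methods for optimal control

**Theorem 5.1** *The highest order attainable by linearly implicit W-methods, with any number of stages, is given in Table 2. In every case, all attainable orders are attained by L-stable methods.*

**Table 2** Highest attainable order for $\gamma\neq0$ and arbitrary $T_n$

| Controls | All $b_i>0$ | All $w_\nu>0$ | All $w_\nu\ne0$ |
|---|---|---|---|
| Separate | 2 | 2 | unbounded |
| At most two stages per control | 4 | unbounded | unbounded |
| Arbitrary groups | 4 | unbounded | unbounded |

The proof occupies the next four subsections.

### 5.1 Order barriers

Suppose that all $w_\nu>0$ and that the last stage has a control of its own. Since $g_s=\gamma b_s$,

$$g^TPg=\sum_\nu\frac1{w_\nu}\Big(\sum_{i\in I_\nu}g_i\Big)^2\ge\gamma^2b_s>0. \tag{5.1}$$

By Table 1, the order is at most two. This covers separate controls with positive weights. The L-stable method ROS2 of [12, Sect. 5.1], with $b_1=b_2=\frac12$, attains order two.

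Inequality (5.1) also applies to ROS3WO with the groups $\{1,2\},\{3\},\{4\}$ used in [12, Sects. 5.2, 6.4]. It does not apply to ROS3WO with four separate controls, for which $w_2<0$.

The second barrier is a known sum-of-squares argument for Runge–Kutta methods; compare [7, Sect. IV.13]. The classical conditions of order five imply

$$\sum_ib_i\big((Ac)_i-\tfrac12c_i^2\big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0.$$

At the first index with $c_i\ne0$ we have $(Ac)_i=0$. Order five is therefore impossible if all $b_i>0$.

### 5.2 Third- and fourth-order W-methods

Both methods have $\gamma=\frac12$ and positive weights. Entries of $A$ that are not listed are zero.

The third-order method has groups $\{1,2\},\{3,4\}$ and

$$\alpha_{32}=\alpha_{43}=\tfrac23,\qquad b=\frac18\begin{pmatrix}1\\1\\3\\3\end{pmatrix},\qquad \Gamma=\frac16\begin{pmatrix}3&&&\\-3&3&&\\-1&-2&3&\\2&0&-6&3\end{pmatrix}. \tag{5.2}$$

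Here $c=(0,0,\frac23,\frac23)^T$, and

$$6\Gamma\mathbf 1=(3,0,0,-1)^T,\qquad 16g=(1,-1,-3,3)^T,\qquad 4d=(0,1,1,0)^T.$$

Substitution verifies the eight classical conditions in Table 1 and (3.9). By Proposition 3.1 the order is three. Four stages are minimal. Two stages give $d^Tc=0$, and the proof of [12, Theorem 5.1] shows that the classical conditions of order three with three stages force $\gamma=0$.

Fourth-order W-methods for initial value problems are known [14]. The following one also satisfies the control conditions. It has groups $\{1,2\},\{3,4\},\{5,6\}$ and

$$\begin{gathered}\alpha_{32}=\alpha_{43}=\tfrac12,\\ \alpha_{54}=\alpha_{64}=1,\end{gathered}\qquad b=\frac1{12}\begin{pmatrix}1\\1\\4\\4\\1\\1\end{pmatrix},\qquad \Gamma=\frac12\begin{pmatrix}1&&&&&\\-1&1&&&&\\-1&0&1&&&\\2&-1&-2&1&&\\-1&2&1&-3&1&\\-2&0&3&-1&-2&1\end{pmatrix}. \tag{5.3}$$

Stages 1 and 2 evaluate $f$ at the same argument, as do stages 5 and 6. A step thus needs four evaluations of $f$. For $T=0$ it is the classical fourth-order Runge–Kutta method, so the classical conditions without $\Gamma$ hold. The other thirteen require that

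$$g^T\mathbf 1,\quad g^Tc,\quad g^Tc^2,\quad g^TAc,\quad g^T\Gamma\mathbf 1,\quad g^T\Gamma c,\quad g^T\Gamma^2\mathbf 1,\quad g^TA\Gamma\mathbf 1,$$

$$d^T\Gamma\mathbf 1,\quad d^T\Gamma c,\quad d^T\Gamma^2\mathbf 1,\quad d^TA\Gamma\mathbf 1,\quad (bc)^TA\Gamma\mathbf 1$$

all vanish. These conditions and (3.9) follow from $A\Gamma\mathbf 1=0$, $g^TA=0$ and

$$\begin{aligned}2c&=(0,0,1,1,2,2)^T,&2\Gamma\mathbf 1&=(1,0,0,0,0,-1)^T,\\ 6d&=(0,1,1,1,0,0)^T,&4\Gamma c&=(0,0,1,-1,0,0)^T,\\ 24g&=(1,-1,0,0,-1,1)^T,&4\Gamma^2\mathbf 1&=(1,-1,-1,2,-1,-3)^T.\end{aligned}$$

Thus (5.3) has order four.

By (4.1), the two stability functions are

$$R_3=\tfrac13(1+\zeta)(3+3\zeta-3\zeta^2+\zeta^3),\qquad R_4=\tfrac13(1+\zeta)(3+3\zeta-3\zeta^2+\zeta^3+\zeta^4+\zeta^5).$$

On the imaginary axis, (4.2) gives

$$|R_3|^2=(1-t)\big(1+t+\tfrac13t^2-\tfrac59t^3\big),\qquad |R_4|^2=(1-t)\big(1+t+t^2-\tfrac19t^3(53-63t+21t^2)\big).$$

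The quadratic $53-63t+21t^2$ has negative discriminant. Both expressions are therefore at most $1-t^3$, and both methods are L-stable.

### 5.3 Arbitrary order with paired controls

Let $p=2q$ with $q\ge2$, and take $\gamma$ and $R$ from Lemma 4.1. We first build a method with large groups and then split the groups into pairs.

*Step 1: a method with large groups.* We use the known device of iterating a collocation method finitely often [9]. Let $\hat\alpha_{\nu\mu},\hat b_\nu,\hat c_\nu$ be the coefficients of collocation at the $p$ Radau points with $\hat c_1=0$. Then $\hat\alpha_{1\mu}=0$ and $\hat b_\nu>0$. With separate controls, this scheme has order $p$ by Lemma 3.3 and Theorem 3.1.

Sweep $0$ consists of the single stage $y^0=hf(x,v_1)+\gamma hTy^0$, and we write $y^0_\nu=y^0$ for all $\nu$. For sweeps $k=1,\dots,k_*$, where $k_*\ge p$, define

$$y_\nu^k=hf\Big(x+\sum_\mu\hat\alpha_{\nu\mu}y_\mu^{k-1},v_\nu\Big)+\gamma hT(y_\nu^k-y_\nu^{k-1}),$$

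and set

$$\Phi_h=x+\sum_\nu\hat b_\nu y_\nu^p+\sum_{k=p}^{k_*}\vartheta_k(y_1^k-y_1^{k-1}). \tag{5.4}$$

This is a W-method. Its group $I_\nu$ has the common node $\hat c_\nu$ and summed weight $\hat b_\nu$.

By induction, $y_\nu^k$ differs from the collocation increment by $O(h^{k+1})$. Since $\hat\alpha_{1\mu}=0$, we also have

$$y_1^k-y_1^{k-1}=\big(-\gamma hT(I-\gamma hT)^{-1}\big)^ky^0=O(h^{k+1}).$$

By Lemma 2.1, method (5.4) has order $p$ for every choice of the $\vartheta_k$.

When all $\vartheta_k=0$, its stability function differs from $R$ by a polynomial in $\zeta$ divisible by $\zeta^{p+1}$. The parameter $\vartheta_k$ adds $\vartheta_k(-1)^k\zeta^{k+1}/\gamma$ to the stability function. We choose $k_*$ and the $\vartheta_k$ so that this function equals $R$.

*Step 2: splitting the groups.* Let $A,\Gamma,b$ denote the coefficients of (5.4), and $s$ its number of stages. Call a stage *late* if it belongs to a sweep $k\ge q$. For $i\in I_\nu$, let $m(i)$ be the stage of $I_\nu$ in sweep $q-1$. Define

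$$K_{li}=\begin{cases}|I_\nu|^{-1}-\delta_{li},& l\text{ late and }l,i\in I_\nu,\\0,&\text{otherwise.}\end{cases}$$

Add a new stage $i'$ for every stage $i$. Define $E\in\mathbb R^{2s\times s}$ and $D\in\mathbb R^{s\times2s}$ by their action on columns $y$ and rows $\lambda$:

$$(Ey)_i=y_i,\quad (Ey)_{i'}=y_{m(i)},\qquad (\lambda D)_i=\lambda_i,\quad (\lambda D)_{i'}=(\lambda K)_i.$$

The rows of $K$ sum to zero and $m$ is constant on groups, so $DE=I$. The new method has groups $\{i,i'\}$ and coefficients

$$\tilde A=EAD,\qquad \tilde\Gamma=\gamma I+E(\Gamma-\gamma I)D,\qquad \tilde b^T=b^TD.$$

Order its stages as follows: sweeps $0,\dots,q-1$, then the primed stages, then the late stages. In $\tilde A$ and $\tilde\Gamma-\gamma I$, a primed row has nonzero entries only in sweep $q-2$, and a primed column only in late rows. The unprimed blocks are $A$ and $\Gamma-\gamma I$. Hence this is again a W-method. Moreover,

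$$\tilde AE=EA,\qquad \tilde\Gamma E=E\Gamma,\qquad D\tilde\Gamma=\Gamma D,\qquad E\mathbf 1=\mathbf 1, \tag{5.5}$$

and $E$ respects componentwise products. Together with $DE=I$, this shows that all classical weights and the stability function are unchanged. Also $\tilde c=Ec$, so both stages of a pair have the node $\hat c_{\pi(i)}$.

*Step 3: verification of (3.8).* Let $\theta$ have no links and $|\theta|\le q$. For method (5.4), the sum (3.1) with $i_a=i$ fixed equals $\Lambda^a_i\Psi^a_i$. Here $\Lambda^a=b^T\Gamma^{k_a}$ at the root, and

$$\Psi^a=\prod_{a\to a'}A\Gamma^{k_{a'}}\Psi^{a'},\qquad \Lambda^{a'}=\Lambda^a\operatorname{diag}\Big(\prod_{a\to a'',\ a''\ne a'}A\Gamma^{k_{a''}}\Psi^{a''}\Big)A\Gamma^{k_{a'}}\quad(a\to a').$$

By (5.5), $DE=I$ and $\operatorname{diag}(Ey)E=E\operatorname{diag}(y)$, the corresponding vectors of the new method are $E\Psi^a$ and $\Lambda^aD$.

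Each of $\Lambda^a$ and $\Psi^a$ involves at most $q-1$ factors $A$ or $\Gamma$. The vector $b$ is supported in sweeps $k\ge2q-1$, and right multiplication by $A$ or $\Gamma$ lowers this bound by at most one. Hence $\Lambda^a$ is supported on late stages.

Next, if a column vector is independent of the sweep for $k\ge j$, then its images under $A$ and $\Gamma$ are independent of the sweep for $k\ge j+1$. Starting from $\mathbf 1$, we obtain $\Psi^a_i=\Psi^a_{m(i)}$ for every late stage $i$.

For $i\in I_\nu$, these two facts give

$$\tilde\varphi_{\{i,i'\}}(\theta,a)=\Lambda^a_i\Psi^a_i+\Big(\frac1{|I_\nu|}\sum_{l\in I_\nu}\Lambda^a_l-\Lambda^a_i\Big)\Psi^a_{m(i)}=\frac{\varphi_\nu(\theta,a)}{|I_\nu|}.$$

For the tree of order one, this says that the pair has summed weight $\hat b_\nu/|I_\nu|>0$. By Proposition 3.1, method (5.4) satisfies (3.8). Dividing by $|I_\nu|$ shows that every pair does too. The converse part of Proposition 3.1 now shows that the paired method has order $p$.

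### 5.4 Arbitrary order with separate controls

The idea here is that of extrapolating the linearly implicit Euler method [7, Sect. IV.9], but the diagonal $\gamma$ and the stability function must be kept fixed. Take $\gamma$ and $R$ from Lemma 4.1 for order $p$. Consider all W-methods with separate controls, nonzero weights, diagonal $\gamma$ and stability function $R$. Let $\mathcal A$ be the set of their vectors $(\varphi(\tau))$, indexed by the reduced trees of order at most $p$.

If methods are joined block-diagonally, their values $\varphi(\tau)$ add, because trees are connected. Their functions $R-1$ add as well. Multiplying $b$ by $\vartheta\ne0$ multiplies both $R-1$ and $\varphi(\tau)$ by $\vartheta$, since a tree has one more root than links. Thus $\mathcal A$ contains the line through any two of its points. It is an affine subspace of a finite-dimensional space, or empty, and so it is closed. By Theorem 3.1, it suffices to show that $(e(\tau))$ is a limit of points of $\mathcal A$.

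Let $J$ denote a square matrix with ones on the first subdiagonal and zeros elsewhere. As a first block, take $n$ stages with

$$b=\tfrac1n\mathbf 1,\qquad A=\tfrac1nJ(I-J)^{-1},\qquad \Gamma=\gamma(I-J).$$

For $k\ge1$, the row $\mathbf 1^T\Gamma^k$ is supported in its last $k$ entries, and $nA\Gamma^k=\gamma^kJ(I-J)^{k-1}$ has at most $k$ nonzero diagonals. Their entries are bounded independently of $n$.

Let $\tau$ have $j$ clusters. If a label is positive, (3.3) has $O(n^{j-1})$ nonzero terms, each of size $O(n^{-j})$. Otherwise it is a Riemann sum for $e(\tau)$. In both cases $\varphi(\tau)\to e(\tau)$ as $n\to\infty$. In particular, for $1\le j\le p$, the coefficient $b^T(A+\Gamma)^{j-1}\mathbf 1$ of $z^j$ in the stability function $R^{(n)}$ of this block tends to $1/j!$.

It remains to correct the stability function. For $\Gamma=\gamma(I-J)$, the $i$th component of $z(I-z\Gamma)^{-1}\mathbf 1$ is a polynomial in $\zeta$ of exact degree $i$ without constant term. Choose $m$ at least as large as the degree of $R-R^{(n)}$ in $\zeta$. There is then a vector $\beta\in\mathbb R^{m+p}$, supported in its first $m$ entries, such that

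$$z\beta^T(I-z\Gamma)^{-1}\mathbf 1=R-R^{(n)}.$$

Append two blocks of $m+p$ stages, both with $A=0$ and $\Gamma=\gamma(I-J)$, with weights $L\mathbf 1+\beta$ and $-L\mathbf 1$. For large $L$ all weights are nonzero, and the total stability function is $R$. The joint contribution of these two blocks to a reduced tree of order at most $p$ is as follows.

- If the tree has an arc, the contribution is zero.
- For a single vertex with label $k<p$, it is $\beta^T\Gamma^k\mathbf 1$. This is the coefficient of $z^{k+1}$ in $R-R^{(n)}$, and it tends to zero as $n\to\infty$.
- Otherwise the tree is one cluster of $j\ge2$ vertices with labels $1\le k_a<p$. In (3.3), the terms with $i>m$ cancel between the two blocks. For $i\le m$ we have $(\mathbf 1^T\Gamma^{k_a})_i=0$. What remains is
$$\sum_{i\le m}(L+\beta_i)^{1-j}\prod_a(\beta^T\Gamma^{k_a})_i,$$
which tends to zero as $L\to\infty$ for fixed $n$.

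Choosing first $n$ and then $L$ large gives points of $\mathcal A$ arbitrarily close to $(e(\tau))$. This completes the proof of Theorem 5.1. □

## 6 Convergence and an illustration

### 6.1 Convergence of discrete minimizers

Let $(x^*,\psi^*,u^*)$ be a continuous solution of the optimality conditions that is regular for all $t\in[0,1]$. Near time $t$, we use the branch of $u(x,\psi)$ through $u^*(t)$. Let $(X(t,\xi),\Pi(t,\xi))$ solve (1.2) with value $(\xi,\nabla C(\xi))$ at $t=1$. The extremal has *no conjugate point* if $\partial_\xi X(t,x^*(1))$ is invertible for all $t\in[0,1]$.

**Theorem 6.1** *Suppose that this extremal has no conjugate point, that the scheme has order $p\ge1$, and that the $T_n$ are bounded uniformly in $n$ and $h$. For small $h$, the discrete problem has a stationary point with*

$$\max_n\big(|x_n-x^*(nh)|+|\psi_n-\psi^*(nh)|+|u(x_n,\psi_n)-u^*(nh)|\big)=O(h^p).$$

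*It is a strict local minimizer if all $w_\nu>0$. It is not a local minimizer if some $w_\nu<0$.*

*Proof* We use a discrete field of extremals. Run the step maps backwards from $(\xi,\nabla C(\xi))$, obtaining $(X_n(\xi),\Pi_n(\xi))$. Each inverse step differs from the exact backward flow by $h^{p+1}$ times a smooth function of $(h,T,x,\psi)$. The standard convergence estimate for one-step methods, applied to these maps and their derivatives, gives

$$(X_n,\Pi_n)=(X,\Pi)(nh,\cdot)+O(h^p)$$

in $C^1$ on a fixed ball about $x^*(1)$, uniformly in $n$. By the inverse function theorem, $X_0(\xi)=x_0$ has a solution $\xi_h=x^*(1)+O(h^p)$. This yields the stationary point and the error estimate.

Each $X_n$ is locally invertible, so we may define $V_n$ near $x_n$ by $V_n(X_n(\xi))=C(\xi)$. By (2.2), the row $\Pi_n\partial_\xi X_n$ is independent of $n$ and hence equals $\nabla C(\xi)$. Thus $\nabla V_n(X_n(\xi))=\Pi_n(\xi)$, and the Hessians $\nabla^2V_n(x_n)$ are uniformly bounded.

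For $\xi$ near $\xi_h$, consider the function $v\mapsto V_{n+1}(\Phi_h(X_n(\xi),v))$. It is stationary at the control of the discrete extremal with parameter $\xi$, where its value is $V_n(X_n(\xi))$. Since $\partial_v\Phi_h=O(h)$, its Hessian there is

$$h\operatorname{diag}(w_1H_{uu},\dots,w_rH_{uu})+O(h^2).$$

If all $w_\nu>0$, it follows that $V_{n+1}(\Phi_h(x,v))\ge V_n(x)$ locally, with equality only for the control of the extremal through $x$. Chaining these inequalities proves strict local minimality. If some $w_\nu<0$, the Hessian for the last step has a negative direction, and $V_N=C$. □

### 6.2 A problem with a closed-form discrete solution

The barrier (5.1) is visible in the global error. Minimize $x_2(1)$ subject to

$$x_1'=u,\qquad x_2'=\tfrac12u^2,\qquad x(0)=0,\qquad\text{using}\quad T_n=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

The exact minimum is zero. With $G_\nu=\sum_{i\in I_\nu}g_i$, each step increases $x_2$ by $\sum_\nu(\frac h2w_\nu v_\nu^2+h^2G_\nu v_\nu)$. For positive summed weights, the optimal controls are $v_\nu=-hG_\nu/w_\nu$, and the discrete minimum is exactly

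$$-\tfrac12h^2\,g^TPg.$$

For ROS3WO with its first two controls identified, (5.1) and the coefficients in [12, Table 3] give an error of at least $0.0035\,h^2$. For methods (5.2) and (5.3) the error is zero.

## 7 Summary and main conclusions

For smooth unconstrained problems at regular points, control trees characterize the order of a W-method, for all orders and all groupings of the stage controls with nonzero summed weights. Three conclusions follow for linearly implicit methods with arbitrary $T_n$. (i) Separate controls with positive weights allow order two and no more. (ii) Negative weights allow L-stable methods of every order with separate controls, but the resulting stationary points are not minimizers. (iii) Paired controls allow L-stable methods of every order whose stationary points are strict local minimizers under the assumptions of Theorem 6.1. If all individual weights are to be positive, the limit is four, and (5.3) attains it.

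The error constants depend on bounds for $T_n$ and the derivatives of $f$, so no uniformity in the stiffness is asserted. Nor do the results cover junctions at which a constrained control loses smoothness. Sections 5.3 and 5.4 are existence proofs, and the number of stages has been shown to be minimal only at order three.

## References

1. Almuslimani, I., Vilmart, G.: Explicit stabilized integrators for stiff optimal control problems. SIAM J. Sci. Comput. **43**, A721–A743 (2021)
2. Bonnans, J.F., Laurent-Varin, J.: Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
3. Dontchev, A.L., Hager, W.W., Veliov, V.M.: Second-order Runge–Kutta approximations in control constrained optimal control. SIAM J. Numer. Anal. **38**, 202–226 (2000)
4. Flaig, T.G.: Implicit Runge–Kutta schemes for optimal control problems with evolution equations. Comput. Methods Appl. Math. (2023). doi:10.1515/cmam-2022-0097
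5. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**, 247–282 (2000)
6. Hairer, E., Lubich, C., Wanner, G.: Geometric Numerical Integration, 2nd edn. Springer, Berlin (2006)
7. Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd edn. Springer, Berlin (1996)
8. Herty, M., Pareschi, L., Steffensen, S.: Implicit-explicit Runge–Kutta schemes for numerical discretization of optimal control problems. SIAM J. Numer. Anal. **51**, 1875–1899 (2013)
9. van der Houwen, P.J., Sommeijer, B.P.: Iterated Runge–Kutta methods on parallel computers. SIAM J. Sci. Stat. Comput. **12**, 1000–1028 (1991)
10. Jackson, D.M., Kempf, A., Morales, A.H.: A robust generalization of the Legendre transform for QFT. J. Phys. A **50**, 225201 (2017)
11. Lang, J., Schmitt, B.A.: Implicit Peer triplets in gradient-based solution algorithms for ODE constrained optimal control. J. Optim. Theory Appl. **203**, 985–1026 (2024)
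12. Lang, J., Verwer, J.G.: W-methods in optimal control. Numer. Math. **124**, 337–360 (2013)
13. Murua, A.: On order conditions for partitioned symplectic methods. SIAM J. Numer. Anal. **34**, 2204–2211 (1997)
14. Rahunanthan, A., Stanescu, D.: High-order W-methods. J. Comput. Appl. Math. **233**, 1798–1811 (2010)
15. Schwartz, A., Polak, E.: Consistent approximations for optimal control problems based on Runge–Kutta integration. SIAM J. Control Optim. **34**, 1235–1269 (1996)
16. Steihaug, T., Wolfbrandt, A.: An attempt to avoid exact Jacobian and nonlinear equations in the numerical solution of stiff differential equations. Math. Comput. **33**, 521–534 (1979)
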